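# A Wide-Neighborhood Primal-Dual Interior-Point Algorithm That Beats the √n Bound for Linear Programs with Short Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic primal-dual algorithm for linear programming that starts at any strictly feasible point of a fixed wide neighborhood and keeps its iterates there. Let $\nu$ be the smaller of the largest circuit size and the largest cocircuit size of the constraint matrix. In exact arithmetic, the algorithm reduces the duality gap by a factor $\exp(L)$, $L\ge1$, with
$$O\big(\min\{\sqrt n,\ (n\nu)^{1/3}\ln^6 n\}\,L\big)$$
Newton systems. This is never worse than $O(\sqrt nL)$, and it is smaller by a power of $n$ when $\nu\le n^{a}$ for a fixed $a<1/2$. The algorithm needs neither $\nu$ nor a decomposition of the matrix, and the bound does not depend on the magnitudes of the data.

*Mathematics subject classification:* 90C05, 90C51.

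*Key words:* Linear programming, Primal-dual interior point methods, Wide neighborhoods, Circuits.

## 1. Introduction

Consider the pair of linear programs

(LP) $\min c^Tx$, s.t. $Ax=b,\ x\ge0$,

(LD) $\max b^Ty$, s.t. $A^Ty+s=c,\ s\ge0$,

where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$. Let $F_{++}$ be the set of feasible pairs $w=(x,s)>0$. We write $e$ for the vector of ones, $X=diag(x)$ and similarly for other vectors, and $\mu=x^Ts/n$. For a fixed $\eta\in(0,1)$, the wide neighborhood of [17] is
$$N_\infty^-(\eta)=\{(x,s)\in F_{++}: Xs\ge(1-\eta)\mu e\}.$$

The basic operation of an interior point method is the solution of a Newton system
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad D\Delta x+\Delta s=p, \tag{1.1}$$
with a positive diagonal matrix $D$ and one right-hand side $p$. We call this a *solve*. The classical direction $\Delta w(\gamma)$ with centering parameter $\gamma$ is obtained from $D=X^{-1}S$ and $p=\gamma\mu X^{-1}e-s$.

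Given a tolerance $0<\varepsilon<(x^0)^Ts^0$, put $L=\lceil\ln((x^0)^Ts^0/\varepsilon)\rceil$. The following bounds are known.

(1) Ai [1] chooses $\gamma$ by a two-variable linear program and safeguards it by a positive lower bound. His Theorem 3.2 gives $O(nL)$ iterations in $N_\infty^-(\eta)$, with two solves in each.

(2) Ai and Zhang [2] obtain $O(\sqrt nL)$ in a wide neighborhood, which equals the bound for narrow neighborhoods.

(3) Lee and Sidford [15] replace $\sqrt n$ by the square root of the rank, up to logarithmic factors. When $m$ and $n-m$ are both proportional to $n$, this is still of order $\sqrt n$.

(4) Exponents below $1/2$ are known for special data, such as unit-capacity flows [16, 14] and certain problems with M-matrices [19].

The instance-dependent bounds of [3] also contain a factor of at least $\sqrt n$. The recent method of [13] has few outer iterations, but each forms a dense inverse and then does about $n^2$ further operations. We count solves with only $O(n)$ additional work per solve.

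Our purpose is to get below $\sqrt n$ under a purely combinatorial condition on $A$. A nonzero vector of a subspace $V$ is *elementary* if its support is minimal among the nonzero vectors of $V$. Let $\operatorname{cir}(V)$ be the largest size of such a support, with $\operatorname{cir}(\{0\})=1$. For $\ker A$ these supports are the circuits of $A$, and for $\operatorname{range}A^T$ they are the cocircuits. Set
$$\nu=\min\{\operatorname{cir}(\ker A),\ \operatorname{cir}(\operatorname{range}A^T)\}.$$
This number is unchanged by row operations and column scalings. We replace the safeguard of [1] by a new one and prove the bound
$$O\big(\min\{\sqrt n,\ (n\nu)^{1/3}\ln^6n\}\,L\big) \tag{1.2}$$
on the total number of solves. It improves (1) for every matrix. It improves (2) by a power of $n$ when $\nu\le n^a$ with $a<1/2$ fixed. In that case it also improves (3) if $m$ and $n-m$ are proportional to $n$.

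The safeguard approaches the next center by proximal steps. Their reference point may rise quickly but may fall only slowly, so each coordinate can jump upward only a few times. A short circuit therefore contains no jumping coordinate during most steps, and this turns out to imply linear convergence.

Several ingredients are borrowed. Lemma 2.1 adapts the reweighting scheme of Ene and Vladu [9], which builds on [5]. Lemma 2.2 uses a box-constrained Newton method as in [6], and a bound of the same type appears in [4]. Conformal decompositions are standard in separable convex minimization [11], and counting weight increases along short paths is familiar from length-constrained flows [10]. The short-step fallback in Lemma 3.1 follows [12, 8]. To our knowledge, the one-sided update (2.7), its analysis in Lemma 2.4 and the bound (1.2) are new.

Section 2 develops the centering method. Section 3 gives the algorithm and the main theorem. Section 4 applies the theorem to structured problems.

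We use the following result of Rockafellar [18].

**Fact A.** *Every vector $d$ of a subspace $V$ is a sum of elementary vectors $g^j$ of $V$ that conform to $d$. That is, $g^j_i\ne0$ implies $g^j_id_i>0$.*

Below, $\|\cdot\|$ is the Euclidean norm and $[\tau]_+=\max\{\tau,0\}$.

## 2. A Method for Reaching the Next Center

Let $V$ be the image of $\ker A$ or of $\operatorname{range}A^T$ under a positive diagonal matrix. One solve computes an orthogonal projection onto any such subspace. Indeed, if $T$ is positive diagonal and $T^2\Delta x+\Delta s=Tp$, then $p=T\Delta x+T^{-1}\Delta s$ is an orthogonal decomposition.

After scaling, the centering problem takes the form
$$\min\ f(z)=\sum_{i=1}^n\psi(z_i)\quad\text{s.t. } z\in z^0+V,\ z>0,\qquad\text{where }\psi(\tau)=\tau-1-\ln\tau. \tag{2.1}$$
Let $z^*$ be its solution and $f^*=f(z^*)$. We assume that a number $M$ is given with
$$M\ge\max\{n,4\},\qquad f(z^0)\le M,\qquad z^0\ge e/M. \tag{2.2}$$

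Put $h(\rho)=\min\{\rho^2,|\rho|\}$. For $\tau>0$ and $\rho\le1/2$, elementary calculus gives
$$\psi(\tau)\ge[\tau/2-1]_+,\qquad \rho(\tau-1)-\psi(\tau)\le\psi(1-\rho)\le h(\rho). \tag{2.3}$$
In particular, $f(z)\le M$ implies $e^Tz\le4M$. For positive $z$ and $\bar z$ we also have
$$f(\bar z)=f(z)+\nabla f(z)^T(\bar z-z)+\sum_i\psi(\bar z_i/z_i). \tag{2.4}$$

We measure the stationarity of a function $\Phi$ at $z$ by
$$\delta(\Phi,z)=\min_{v\in V^\perp}\|Z(\nabla\Phi(z)-v)\|=\max\{-\nabla\Phi(z)^TZd: Zd\in V,\ \|d\|\le1\}.$$
One solve gives this number and a minimizing $v$.

Let $K$ be an integer with $1\le K\le M$. It serves as a guess for $\operatorname{cir}(V)$. Define
$$\kappa=\lceil10^5\ln M\rceil,\qquad N=8\kappa^2K,\qquad\lambda=K/150,\qquad\beta=1/(7M).$$
Then $1\le\lambda\kappa^2=N/1200$, $\kappa\le N$ and $(1-1/N)^N\ge1/3$. For a reference point $u>0$, set
$$F_u(z)=f(z)+\sum_i\phi(z_i/u_i-1),\qquad\phi(\xi)=\lambda(\cosh\kappa\xi-1).$$
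Since $f\ge0$ and $\phi(1/4)>M$,
$$F_u(z)\le M\quad\text{implies}\quad\tfrac34u\le z\le\tfrac54u. \tag{2.5}$$

The first two lemmas show that $F_u$ can be minimized cheaply from a good starting point.

**Lemma 2.1.** *Let $E>0$ and $a\ge e$. Suppose that an affine subspace $\mathcal A$ contains a vector $d^*$ with $\sum_ia_i(d_i^*)^2\le E$ and $\|d^*\|_\infty\le1$. Then $\lceil3E^{1/3}\rceil$ weighted least squares problems over $\mathcal A$ yield $\bar d\in\mathcal A$ with*
$$\sum_ia_i\bar d_i^2\le2E,\qquad\|\bar d\|_\infty\le3.$$

*Proof.* Start with $p=0$ and repeat the following $\lceil3E^{1/3}\rceil$ times. Compute the minimizer $d$ in
$$\mathcal E(p)=\min_{d\in\mathcal A}\sum_i(a_i+p_i)d_i^2,$$
and replace $p$ by $p'$, where $1+p_i'=(1+p_i)\max\{1,d_i^2/2\}$. Keep those $d$ with $\|d\|_\infty\le2E^{1/3}$, and let $\bar d$ be their mean.

If $E\le1$, the first minimizer has $\|d\|_\infty\le\sqrt E\le E^{1/3}$. It is kept, $p$ never changes, and the claim follows. Assume now that $E>1$.

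Write $R_i=a_i+p_i$ and $R_i'=a_i+p_i'$. By optimality of $d$, every $d'\in\mathcal A$ satisfies $\sum_iR_id_id_i'=\mathcal E(p)$. Summing the inequalities $R_i'(d_i')^2\ge2R_id_id_i'-R_i^2d_i^2/R_i'$ gives
$$\mathcal E(p')\ge\mathcal E(p)+\sum_id_i^2\frac{R_i}{R_i'}(p_i'-p_i)\ge\mathcal E(p)+2e^T(p'-p).$$
The last step uses $R_i/R_i'\ge(1+p_i)/(1+p_i')=2/d_i^2$ whenever $p_i'>p_i$. Thus $\mathcal E(p)\ge2e^Tp$ at all times. Testing with $d^*$ gives $\mathcal E(p)\le E+e^Tp$. Hence $e^Tp\le E$ and $\mathcal E(p)\le2E$.

A discarded vector raises $e^Tp$ by at least $2E^{2/3}-1\ge E^{2/3}$. So at most $E^{1/3}$ vectors are discarded and at least $2E^{1/3}$ are kept. The first claimed inequality now follows by convexity.

Fix $i$. For a kept vector put $\tau=\ln\max\{1,d_i^2/2\}$, so that $0\le\tau\le Y:=\ln(2E^{2/3})$. Convexity of the exponential gives
$$|d_i|\le\sqrt2\exp(\tau/2)\le\sqrt2+2E^{1/3}\tau/Y.$$
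The values of $\tau$ sum to at most $\ln(1+E)\le3Y/2$. Therefore $|\bar d_i|\le\sqrt2+3/2<3$. ∎

**Lemma 2.2.** *Let $z$ be feasible in (2.1), with $F_u(z)\le M$. One can compute a feasible $z'$ with $F_u(z')\le F_u(z)$ and $\delta(F_u,z')\le\beta$ using*
$$O\Big(\kappa^3+\kappa\Big(\frac{F_u(z)-F_u(z')}{\lambda}\Big)^{1/3}\Big)$$
*solves.*

*Proof.* Use the variables $\zeta_i=\kappa z_i/u_i$ and the function $H(\zeta)=F_u(z)/\lambda$. Let $g$ be its gradient. Its Hessian is diagonal, with entries
$$a_i=\cosh(\zeta_i-\kappa)+\frac1{\lambda\zeta_i^2}\ge1.$$
By (2.5), $|\zeta_i-\kappa|\le\kappa/4$. Hence $a_i$ changes by a factor of at most 3 when $\zeta_i$ changes by at most 1. For $\|d\|_\infty\le1$ this gives
$$\frac16\sum_ia_id_i^2\le H(\zeta+d)-H(\zeta)-g^Td\le\frac32\sum_ia_id_i^2. \tag{2.6}$$
Let $\zeta^*$ be the constrained minimizer of $H$, and put $\Gamma=H(\zeta)-H(\zeta^*)$.

A *trial* with value $E$ runs the routine of Lemma 2.1 on
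$$\mathcal A=\{d\in U^{-1}V: g^Td=-E/6\}.$$
Each least squares problem takes one solve. The trial *succeeds* if it returns a vector $\bar d$ such that $\zeta+\bar d/36$ is positive and lowers $H$ by at least $E/432$. In every other case it fails. Clearly success implies $E\le432\Gamma$.

We claim that the trial succeeds whenever $E\le6\Gamma/\kappa$. The vector $d=(\zeta^*-\zeta)/\kappa$ has $\|d\|_\infty\le1/2$ by (2.5). Convexity and (2.6) give
$$-g^Td\ge\frac\Gamma\kappa+\frac16\sum_ia_id_i^2.$$
Multiplying $d$ by $E/(-6g^Td)\le1$ therefore produces a vector $d^*$ as required in Lemma 2.1. By that lemma and (2.6), the step $\bar d/36$ changes $H$ by at most $-E/216+E/432$. This proves the claim.

At the current point, try $E=E_0,2E_0,4E_0,\dots$, where $E_0=(\kappa M)^{-4}$, until the first failure. If $E_0$ itself fails, stop and return the current point as $z'$. Otherwise move to the point found by the last successful trial and repeat.

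The last successful value exceeds $3\Gamma/\kappa$, so each move multiplies $\Gamma$ by at most $1-1/(144\kappa)$. The initial value $\Gamma_0$ is at most $150M$, and a move requires $\Gamma\ge E_0/432$. Hence there are $O(\kappa^2)$ moves. The trials at one point take $O(\kappa+\Gamma^{1/3})$ solves, so the total is $O(\kappa^3+\kappa\Gamma_0^{1/3})$. At the end $\Gamma<\kappa E_0<1$. Thus $\Gamma_0\le1+(F_u(z)-F_u(z'))/\lambda$, which gives the stated cost.

It remains to bound $\delta(F_u,z')$. The value $F_u(z')$ is within $\lambda\kappa E_0\le(\kappa M)^{-3}$ of the minimum. Since $\phi''=\kappa^2(\lambda+\phi)$, we have $(z_i')^2\,\partial_i^2F_u(z')\le4\kappa^2M$. Suppose that $\delta(F_u,z')>\beta$. Take a maximizing $d$ in the definition of $\delta$, and let $\tau=\beta/(12\kappa^2M)$. By (2.6),
$$F_u(z'+\tau Z'd)-F_u(z')<-\tau\beta+6\kappa^2M\tau^2=-\frac1{1176\,\kappa^2M^3}<-(\kappa M)^{-3}.$$
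This is a contradiction. ∎

We can now state the centering method.

**Procedure C$(V,z^0,K)$.** Set $u^1=z^0$. For $t=1,\dots,\kappa N$, obtain $z^t$ from $z^{t-1}$ by Lemma 2.2 with $u=u^t$, and then set
$$u_i^{t+1}=\max\{z_i^t,\ (1-1/N)u_i^t\},\qquad i=1,\dots,n. \tag{2.7}$$
The procedure *succeeds* if its last point $z$ satisfies $\delta(f,z)\le1/M$.

For the analysis, put
$$\xi_i^t=z_i^t/u_i^t-1,\qquad\rho_i^t=(1+\xi_i^t)\phi'(\xi_i^t),\qquad G_t=F_{u^{t+1}}(z^t)-f^*\ge0.$$
We say that coordinate $i$ *jumps* at step $t$ if $\xi_i^t>1/\kappa$.

**Lemma 2.3.** *Procedure C is well defined, and the following statements hold.*

(i) *$\phi(\xi_i^t)\le2h(\rho_i^t)$ for all $i$ and $t$.*

(ii) *$G_{t-1}\ge F_{u^t}(z^t)-f^*\ge G_t+\frac1{8N}\sum_ih(\rho_i^t)$ for all $t$.*

(iii) *Each coordinate jumps at most $4\kappa^2$ times.*

*Proof.* Assume that $F_{u^t}(z^{t-1})\le M$, which is true for $t=1$. Then Lemma 2.2 applies and gives the first inequality of (ii). Fix $i$, omit the indices, and put $\sigma=|\phi'(\xi)|$. By (2.5), $|\xi|\le1/4$, so
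$$\tfrac9{16}h(\sigma)\le h(\rho)\le\tfrac{25}{16}h(\sigma).$$
Also $\sigma\ge\lambda\kappa^2|\xi|\ge|\xi|$. Hence $\phi(\xi)\le|\xi|\sigma\le h(\sigma)$, which proves (i).

Let $\xi'=z_i^t/u_i^{t+1}-1$. We show that $\phi(\xi)-\phi(\xi')\ge h(\sigma)/(5N)$ by considering two cases.

(1) If $\xi\ge-1/N$, then $\xi'=0$. Using $\sqrt{1+\tau^2}-1\ge0.4h(\tau)$, we get
$$\phi(\xi)=\lambda\Big(\sqrt{1+\sigma^2/(\lambda\kappa)^2}-1\Big)\ge0.4\min\Big\{\frac{\sigma^2}{\lambda\kappa^2},\frac\sigma\kappa\Big\}\ge\frac{0.4\,h(\sigma)}N.$$

(2) If $\xi<-1/N$, then $\xi+1/(2N)\le\xi'<0$. Put $\alpha=\kappa|\xi|$ and $\tau=\kappa/(2N)\le\min\{\alpha/2,1/2\}$. The addition formula gives
$$\sinh\alpha\le2\cosh\tau\,\sinh(\alpha-\tau)\le2.5\sinh(\alpha-\tau).$$
So $-\phi'\ge0.4\sigma$ on $[\xi,\xi+1/(2N)]$, and $\phi(\xi)-\phi(\xi')\ge\sigma/(5N)$.

Summing over $i$ gives the second inequality of (ii). In particular $F_{u^{t+1}}(z^t)\le M$, which completes the induction.

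For (iii), note that $z_i^t\le4M$ for all $t$, and hence $u_i^t\le4M$. A jump multiplies $u_i$ by more than $1+1/\kappa$, and every step multiplies it by at least $1-1/N$. If coordinate $i$ jumps $J$ times, then
$$(1+1/\kappa)^J\,3^{-\kappa}/M\le4M.$$
Thus $J\le2\kappa(\kappa\ln3+\ln(4M^2))\le4\kappa^2$. ∎

The next lemma is where the circuits enter. Define
$$\Psi_t=\sum_{i:\ z_i^*>32u_i^{t+1}}\frac{z_i^*}{u_i^{t+1}},\qquad P_t=6161\,G_t+\frac{\Psi_t}{96}.$$

**Lemma 2.4.** *If $K\ge\operatorname{cir}(V)$, then for $t_0=0,N,\dots,(\kappa-1)N$,*
$$P_{t_0+N}\le\Big(1-\frac1{12322}\Big)P_{t_0}+3\beta^2.$$

*Proof.* Let $I=\{t_0+1,\dots,t_0+N\}$, and let "avg" denote the mean over $t\in I$. Write $\hat z=z^{t_0}$, $u=u^{t_0+1}$ and $u'=u^{t_0+N+1}$. Let $G,\Psi$ be the values at $t_0$, and let $G',\Psi'$ be those at $t_0+N$. From (2.5) and (2.7), for $t\in I$,
$$\hat z\le u,\qquad u^{t+1}\ge u/3,\qquad u/4\le z^t\le4u'. \tag{2.8}$$

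*(a) Comparison points.* By Fact A, write $z^*-\hat z=\sum_jg^j$ with conforming elementary vectors $g^j$. Each has at most $K$ nonzero entries. By Lemma 2.3(iii), there are at most $4\kappa^2K=N/2$ steps at which some coordinate in the support of $g^j$ jumps. Choose a set $I_j\subset I$ of exactly $N/2$ other steps, and define
$$\bar z^t=\hat z+\sum_{j:\ t\in I_j}g^j,\qquad t\in I.$$
These points have the following properties.

(a1) $\bar z^t\in z^0+V$, and $\bar z_i^t$ lies between $\hat z_i$ and $z_i^*$.

(a2) $\bar z_i^t=\hat z_i$ if coordinate $i$ jumps at step $t$.

(a3) $\operatorname{avg}\bar z^t=(\hat z+z^*)/2$.

On the interval between $\hat z_i$ and $z_i^*$, the function $\psi$ lies below its chord. So (a1) and (a3) give
$$\operatorname{avg}f(\bar z^t)\le\frac{f(\hat z)+f^*}2\le f^*+\frac G2. \tag{2.9}$$

*(b) One step.* Put $q_i^t=\bar z_i^t/z_i^t$, and omit the superscript $t$ for the moment. Lemma 2.2 provides $v\in V^\perp$ and $r$ with
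$$Z\nabla f(z)+\rho=Zv+r,\qquad\|r\|\le\beta.$$
Since $v^T(\bar z-z)=0$, identity (2.4) becomes
$$f(z)-f(\bar z)=\sum_i\big((\rho_i-r_i)(q_i-1)-\psi(q_i)\big).$$

Applying (2.3) with $-3r_i$ gives $-r_i(q_i-1)\le\psi(q_i)/3+3r_i^2$. If $\rho_i\le1/6$, applying it with $3\rho_i$ gives
$$\rho_i(q_i-1)\le\psi(q_i)/3+3h(\rho_i).$$
If $\rho_i>1/6$, then $\rho_i\le6h(\rho_i)$, and so
$$\rho_i(q_i-1)\le768\,h(\rho_i)+\rho_i[q_i-128]_+.$$
By Lemma 2.3, $G'\le G_t\le f(z)-f^*+2\sum_ih(\rho_i)$. Combining these estimates,
$$G'\le f(\bar z^t)-f^*+3\beta^2+\sum_i\Big(770\,h(\rho_i^t)+[\rho_i^t]_+[q_i^t-128]_+-\tfrac13\psi(q_i^t)\Big). \tag{2.10}$$

*(c) The middle term.* If $z_i^*\le32u_i$, then $q_i^t\le128$ by (a1) and (2.8). If coordinate $i$ jumps at step $t$, then $q_i^t\le4$ by (a2) and (2.8). The middle term can therefore be nonzero only when $z_i^*>32u_i$ and $0<\xi_i^t\le1/\kappa$.

In that case $\bar z_i^t\le z_i^*$, $u_i^{t+1}=(1+\xi_i^t)u_i^t$ and $\phi'(\xi_i^t)\le1.2\lambda\kappa^2\xi_i^t$. Hence
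$$\rho_i^tq_i^t\le\phi'(\xi_i^t)\frac{z_i^*}{u_i^t}\le1.5\lambda\kappa^2z_i^*\Big(\frac1{u_i^t}-\frac1{u_i^{t+1}}\Big).$$
In any step of $I$, the number $1/u_i^t$ increases by at most $1/(Nu_i^{t+1})\le3/(Nu_i)$. It starts at $1/u_i$ and stays positive, so its decreases over $I$ sum to at most $4/u_i$. Consequently
$$\operatorname{avg}\sum_i[\rho_i^t]_+[q_i^t-128]_+\le\frac{6\lambda\kappa^2}N\Psi=\frac\Psi{200}. \tag{2.11}$$

*(d) The last term.* By (a3) and (2.8), $\operatorname{avg}q_i^t\ge z_i^*/(8u_i')$. If $z_i^*>32u_i'$, then (2.3) gives
$$\operatorname{avg}\psi(q_i^t)\ge\frac{z_i^*}{16u_i'}-1\ge\frac{z_i^*}{32u_i'}.$$
Since $\psi\ge0$, it follows that
$$\operatorname{avg}\sum_i\tfrac13\psi(q_i^t)\ge\frac{\Psi'}{96}. \tag{2.12}$$

Finally, Lemma 2.3(ii) gives $\operatorname{avg}\sum_ih(\rho_i^t)\le8(G-G')$. Average (2.10) and insert (2.9), (2.11) and (2.12). The result is
$$G'\le\frac G2+3\beta^2+6160(G-G')+\frac\Psi{200}-\frac{\Psi'}{96}.$$
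That is, $P_{t_0+N}\le6160.5\,G+\Psi/200+3\beta^2$, which implies the claim. ∎

**Lemma 2.5.** *Procedure C uses $O\big((KM)^{1/3}\ln^3M+K\ln^6M\big)$ solves. It succeeds if $K\ge\operatorname{cir}(V)$.*

*Proof.* There are $\kappa N=8\kappa^3K$ calls to Lemma 2.2. By Lemma 2.3(ii), the decreases achieved in these calls sum to at most $G_0\le M$. Hölder's inequality bounds the total cost by
$$O\big(\kappa^4N+\kappa(\kappa N)^{2/3}(M/\lambda)^{1/3}\big)=O\big(\kappa^6K+\kappa^3(KM)^{1/3}\big).$$

Now let $K\ge\operatorname{cir}(V)$. We have $G_0\le M$ and $\Psi_0\le Me^Tz^*\le4M^2$, so $P_0/6161\le M^3$. Applying Lemma 2.4 a total of $\kappa$ times shows that the last point $z$ satisfies
$$f(z)-f^*\le G_{\kappa N}\le M^3\exp(-\kappa/12322)+6\beta^2\le M^{-5}+\frac6{49M^2}<\frac1{4M^2}.$$
Suppose that $\delta(f,z)>1/M$. Take a maximizing $d$ in the definition of $\delta$, and let $\tau=1/(2M)$. By (2.4) and (2.3),
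$$f(z+\tau Zd)<f(z)-\tau/M+\tau^2=f(z)-\frac1{4M^2}<f^*,$$
which is impossible. ∎

## 3. Algorithm

The algorithm first tries a classical step, with any centering parameter. It calls the safeguard only if that step is unsatisfactory.

**Algorithm 1.**

Step 0: Input $\varepsilon>0$, $\eta\in(0,1)$ and $w^0=(x^0,s^0)\in N_\infty^-(\eta)$. Set $k:=0$.

Step 1: Stop if $(x^k)^Ts^k\le\varepsilon$. Otherwise put $\mu=(x^k)^Ts^k/n$.

Step 2: Compute $\Delta w(0)$ and $\Delta w(1)$. Choose $\gamma$ and $\theta$ from them by any rule, for example that of [1] without its lower bound on $\gamma$. If $w^k+\theta\Delta w(\gamma)$ lies in $N_\infty^-(\eta)$ and has duality gap at most $(1-n^{-1/3})n\mu$, take it as $w^{k+1}$ and go to Step 4.

Step 3: Use Lemma 3.1 below to compute $w^{k+1}=(x^+,s^+)\in F_{++}$ with
$$\Big\|\frac2\mu X^+s^+-e\Big\|\le\frac\eta2. \tag{3.1}$$

Step 4: Increase $k$ by one and go to Step 1.

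From now on, the constants in $O(\cdot)$ may depend on $\eta$ and on nothing else.

**Lemma 3.1.** *Given $(x,s)\in N_\infty^-(\eta)$, a pair $(x^+,s^+)\in F_{++}$ satisfying (3.1) can be computed with*
$$O\big(\min\{\sqrt n,\ (n\nu)^{1/3}\ln^6n\}\big)$$
*solves, without knowledge of $\nu$.*

*Proof.* We describe two methods and then combine them.

(1) Put $z^0=2Xs/\mu$ and $M=2n/(\eta(1-\eta))$. Then $z^0\ge(1-\eta)e$ and $e^Tz^0=2n$, so
$$f(z^0)\le n-n\ln(1-\eta)\le\frac n{1-\eta}.$$
Thus (2.2) holds. For $K=1,2,4,\dots$, run Procedure C with $V=S\ker A$ and with $V=X\operatorname{range}A^T$, until one run succeeds.

A successful run gives $z\in z^0+V$ and $v\in V^\perp$ with $z>0$ and $\|Z(e-v)-e\|\le1/M\le\eta/2$. According to the choice of $V$, set
$$(x^+,s^+)=\Big(\frac\mu2S^{-1}z,\ S(e-v)\Big)\qquad\text{or}\qquad(x^+,s^+)=\Big(X(e-v),\ \frac\mu2X^{-1}z\Big).$$
In both cases $x^+-x\in\ker A$, $s^+-s\in\operatorname{range}A^T$ and $2X^+s^+/\mu=Z(e-v)$. So the pair is in $F_{++}$ and satisfies (3.1).

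Diagonal scaling preserves $\operatorname{cir}$. By Lemma 2.5, success occurs for some $K<2\nu\le M$. Summing the costs over the powers of two gives
$$O\big((n\nu)^{1/3}\ln^3n+\nu\ln^6n\big)$$
solves. For $\nu\le\sqrt n$ this is $O((n\nu)^{1/3}\ln^6n)$.

(2) The second method takes short steps. Keep $\mu$ fixed, and for the current pair put $v_i=\sqrt{2x_is_i/\mu}$. Let $\alpha=\sqrt{1-\eta}$. Given a target $\bar v\ge\alpha e$ with $\|\bar v-v\|\le\alpha/2$, use one solve to obtain
$$s_i\Delta x_i+x_i\Delta s_i=\mu v_i(\bar v_i-v_i),\qquad i=1,\dots,n.$$
Put $q_i=\frac12v_i(\Delta x_i/x_i-\Delta s_i/s_i)$. From $\Delta x^T\Delta s=0$ we get $\|q\|=\|\bar v-v\|$. The full step multiplies $x_i$ by $(\bar v_i+q_i)/v_i$ and $s_i$ by $(\bar v_i-q_i)/v_i$. It therefore stays in $F_{++}$, and the new vector $v'$ satisfies
$$(v_i')^2=\bar v_i^2-q_i^2,\qquad\|\bar v-v'\|\le\|\bar v-v\|^2/\alpha\le\alpha/4.$$

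So the target can move by $\alpha/4$ per solve along the segment from the initial $v$ to $e$. This segment has length at most $3\sqrt n$, and all its points are at least $\alpha e$. Another $O(1)$ solves with $\bar v=e$ give $\|v-e\|\le\eta/5$, which implies (3.1). The total is $O(\sqrt n)$ solves.

Run method (1) for at most $\lceil\sqrt n\rceil$ solves. If it has not finished, run method (2) from $(x,s)$. The cost is always $O(\sqrt n)$, and it is also at most a constant multiple of the full cost of method (1). For $\nu>\sqrt n$ the minimum in the statement equals $\sqrt n$, so the bound holds in all cases. ∎

**Theorem 3.2.** *Fix $\eta\in(0,1)$. Let $(x^0,s^0)\in N_\infty^-(\eta)$ and $0<\varepsilon<(x^0)^Ts^0$. In exact arithmetic, all iterates of Algorithm 1 belong to $N_\infty^-(\eta)$, and the algorithm stops after a total of*
$$O\Big(\min\big\{\sqrt n,\ (n\nu)^{1/3}\ln^6n\big\}\Big\lceil\ln\frac{(x^0)^Ts^0}\varepsilon\Big\rceil\Big)$$
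*solves.*

*Proof.* A point accepted in Step 2 is in the neighborhood by construction. A point produced in Step 3 satisfies
$$x_i^+s_i^+\ge\Big(1-\frac\eta2\Big)\frac\mu2,\qquad\frac{(x^+)^Ts^+}n\le\Big(1+\frac\eta2\Big)\frac\mu2\le\frac34\mu.$$
It is in $N_\infty^-(\eta)$ because $1-\eta/2\ge(1-\eta)(1+\eta/2)$.

Every iteration reduces the gap. At most $\lceil n^{1/3}L\rceil$ points are accepted in Step 2, and Step 3 is executed at most $\lceil L/\ln(4/3)\rceil$ times. Step 2 costs two solves, and Lemma 3.1 bounds the cost of Step 3. Adding these costs proves the theorem. ∎

Apart from the rule chosen in Step 2, each solve is accompanied by $O(n)$ arithmetic operations and evaluations of elementary functions. The bound comes from the new safeguard, so it is not a bound for the unmodified algorithm of [1]. The auxiliary points inside Step 3 need not lie in the neighborhood.

## 4. Results for Structured Problems

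The number $\nu$ can be small even when $m$ and $n-m$ are large and the problem does not split into independent parts.

**Lemma 4.1.** (i) *If $B$ is obtained from $A$ by deleting $r$ rows, then*
$$\operatorname{cir}(\ker A)\le(r+1)\operatorname{cir}(\ker B).$$

(ii) *If $B$ is obtained from $A$ by deleting $r$ columns, then*
$$\operatorname{cir}(\operatorname{range}A^T)\le r+(r+1)\operatorname{cir}(\operatorname{range}B^T).$$

*Proof.* (i) Let $J$ be the support of an elementary vector of $\ker A$. The vectors of $\ker A$ supported in $J$ form a line. Hence the vectors of $\ker B$ supported in $J$ form a space of dimension at most $r+1$. By Fact A, this space has a basis of elementary vectors of $\ker B$, and their supports cover $J$.

(ii) Let $J$ be the support of an elementary vector of $\operatorname{range}A^T$, and let $J_0$ index the deleted columns. The vectors of $\operatorname{range}A^T$ supported in $J\cup J_0$ form a space of dimension at most $r+1$. Deleting the coordinates in $J_0$ maps it onto the space of vectors of $\operatorname{range}B^T$ supported in $J\setminus J_0$. As in (i), at most $r+1$ elementary supports cover $J\setminus J_0$. ∎

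**Corollary 4.2.** *Under the assumptions of Theorem 3.2, suppose that after row operations and a column permutation one of the following holds:*

(i) *deleting $r$ rows leaves a block diagonal matrix whose blocks have at most $q$ rows;*

(ii) *deleting $r$ columns leaves a block diagonal matrix whose blocks have at most $q$ columns.*

*Then Algorithm 1 uses $O\big(((r+1)(q+1)n)^{1/3}(\ln^6n)\,L\big)$ solves.*

*Proof.* An elementary vector of the kernel or row space of a block diagonal matrix is supported in one block. In case (i) such a kernel vector has at most $q+1$ nonzero entries. In case (ii) such a row space vector has at most $q$. Lemma 4.1 gives $\nu\le(r+1)(q+1)$ in both cases, and Theorem 3.2 applies. ∎

Case (i) contains block-angular problems, and case (ii) contains two-stage stochastic linear programs. For fixed $r$ and $q$ the bound is $O(n^{1/3}(\ln^6n)L)$, with arbitrary real entries in the blocks, in $b$ and in $c$.

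As a further example, take a generalized transportation problem with $r$ sources in which each sink is joined to two or three sources. Case (i) holds with $q=1$. If $r\le n^a$ with $a<1/2$ fixed, then $m$ and $n-m$ are proportional to $n$. Ignoring logarithms, the bounds of [2, 15] are then $n^{1/2}L$, while Corollary 4.2 gives $n^{(1+a)/3}L$.

These comparisons concern the number of Newton systems. Methods that exploit an explicit block structure, such as [7], use other operations and can be faster on such problems. For $\nu\ge\sqrt n$, Theorem 3.2 gives no improvement on $O(\sqrt nL)$, and we do not know whether the exponent $1/3$ is optimal for small $\nu$. The constants in Section 2 are large and were chosen to simplify the proofs. We report no numerical experiments.
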